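# RULING OUT MEANINGFUL MODEL MULTIPLICITY AT THE FAST RATE, WITHOUT ENUMERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor suffers from meaningful model multiplicity when some model in a class $\mathcal H$ beats its squared error by $\varepsilon$ on some group in a collection $\mathcal G$. For groups of mass at least $\mu$, Anonymous (2027) remove such multiplicity from an explicit list of models using about $(\mu\varepsilon)^{-3}$ samples. They also show that multiaccuracy and self-orthogonality rule it out for an entire class, but these conditions can require order $(\mu\varepsilon)^{-2}$ samples. The best known oracle-based multi-group learner has this same quadratic rate. We give a learner that needs only $\widetilde O(d/(\mu\varepsilon))$ samples, where $d$ is the log-cardinality or the combined dimension of the two classes. This is optimal up to logarithmic factors, even for one group and unlimited computation. The groups may overlap arbitrarily, $\mathcal H$ need not be convex, and the distribution is unrestricted. The learner runs in polynomial time given a weighted least-squares oracle over group–model pairs, and its output is deterministic. It also attains nonparametric rates, and it gives an oracle-efficient fast rate for group-realizable classification with arbitrary VC classes.

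## 1 INTRODUCTION

A model that is accurate on average can be a poor choice for a particular subpopulation. Anonymous (2027) call this *meaningful multiplicity*: there are a group $g\in\mathcal G$ and a model $h\in\mathcal H$ such that $h$ has noticeably smaller squared error on $g$ than the deployed predictor $f$. They argue that one should respond by building an ensemble for which no such pair exists. The ensemble should generalize, and building it should not require listing the competing models.

Their results meet these requirements separately. For a list of $k$ pairs whose groups have mass at least $\mu$, their Theorem D.4 removes multiplicity at level $\varepsilon$ with about $\log k/(\mu\varepsilon)^3$ samples. For a whole class, their Theorem 5.3 gives a population-level certificate: $f$ should be multiaccurate and self-orthogonal to within $O(\mu\varepsilon)$. Meeting this certificate can take $\Omega((\mu\varepsilon)^{-2})$ samples. A single group training its own predictor would need a total sample of only about $d/(\mu\varepsilon)$.

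We show that all groups can have this single-group rate at once, without enumeration. Write $L_g$ for squared error conditional on group $g$, and $\mu_g$ for the mass of $g$. For finite classes, our main result (Theorem 5.1) gives, with probability $1-\delta$,

$$
L_g(f)\le \min_{h\in\mathcal H}L_g(h)+O\!\left(\frac{\log(2|\mathcal G||\mathcal H|)\log n+\log(1/\delta)}{n\mu_g}\right)\qquad\text{for every }g\in\mathcal G .
$$

The learner accesses the classes only through $\mathrm{poly}(n)$ calls to a weighted version of the empirical search for a witness $(g,h)$. For infinite classes, an offset Rademacher complexity replaces the log-cardinality.

The table compares sample sizes, with logarithmic factors suppressed.

| Method | Samples | Access to the classes | Restriction |
|---|---|---|---|
| Anonymous (2027), Theorem D.4 | $d/(\mu\varepsilon)^3$ | enumeration | |
| Tosh & Hsu (2022), Prepend | $d/(\mu^2\varepsilon^3)$ | pair oracle | |
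| Zhang et al. (2026) | $d^{3/2}/(\mu\varepsilon)^{5/2}$ | enumeration | |
| Okoroafor (2026a) | $d/(\mu\varepsilon)^2$ | pair oracle | binary models |
| Tosh & Hsu (2022), sleeping experts | $d/(\mu\varepsilon^2)$ | enumeration | |
| Sun et al. (2026) | $d/(\mu\varepsilon)$ | enumeration | Bernstein condition |
| **Theorem 5.1** | $d/(\mu\varepsilon)$ | pair oracle | squared error |

Our improvement uses the curvature of squared error. For agnostic zero-one loss, the $\varepsilon^{-2}$ dependence is unavoidable. There is also a computational cost: our predictor calls the oracle when it is evaluated, and its polynomial running time has high degree.

### 1.1 Technical Overview

**A Weaker Certificate.** The advantage of $h$ over $f$ on $g$, weighted by $\mu_g$, equals $2\mathbb E[g(h-f)(y-f)]-\mathbb E[g(h-f)^2]$. Multiaccuracy and self-orthogonality make the first term uniformly small. It is enough to make it small compared with the second term. We call this *offset multiaccuracy*.

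**The Difficulty with an Oracle.** Oracle-based learners typically stabilize their choices by adding random perturbations to the objective. A perturbation of constant size at every point costs $n^{-1/2}$. To avoid this cost, the perturbation of $(g,h)$ at $x$ should have size about $g(x)|h(x)-f(x)|$, so that the negative quadratic term pays for it. But $f$ is the function we are trying to learn.

**Learning the Perturbation by Reweighting.** We predict in $O(\log n)$ stages. Each input carries a $2\times2$ matrix that summarizes the predictions it has received, and this matrix determines its perturbation in the next stage. A prediction that is surprising relative to the matrix receives reduced weight. Surprises increase the determinant, so they cannot occur too often. As a result, every input collects exactly the same total weight. This equality lets us add up the guarantees of the stages without distorting the distribution on any group.

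**Generalization.** Each stage uses random playout on a sample whose inputs are known in advance, which gives a leave-one-out bound. Forward and reverse martingale arguments turn this into a high-probability bound, uniformly over all pairs.

### 1.2 Related Work

**Multi-Group Learning.** The absence of meaningful multiplicity is the goal of multi-group agnostic learning (Blum & Lykouris, 2020; Rothblum & Yona, 2021). Decision-list solutions are due to Tosh & Hsu (2022) and Globus-Harris et al. (2022), and Zhang et al. (2026) improve their rate. Deng et al. (2024) use an oracle over pairs in online settings. The closest work is Okoroafor (2026a), who attains the optimal slow rate for binary models with such an oracle. That predictor needs no oracle calls after training.

**Fast Rates.** For one group, fast rates without convexity are due to Audibert (2007), Liang et al. (2015), and Rakhlin et al. (2017), among others. When all pairs can be enumerated, specialist algorithms already have fast regret for squared error (Freund et al., 1997). Our contribution is to reach the fast statistical rate through an oracle. Sun et al. (2026) obtain fast multi-group rates under a condition on the distribution. Ardeshir et al. (2026) obtain them under group realizability and leave oracle efficiency open. Okoroafor (2026a) addresses that question, using an oracle for $\mathcal H$ alone, when each input lies in a short, listable set of groups. Corollary 5.3 handles arbitrary overlap using the pair oracle. Second-order corrections to calibration-type tests, similar in spirit to our certificate, appear in Okoroafor (2026b) and Liu et al. (2026).

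**Tools.** Random playout comes from Cesa-Bianchi & Shamir (2011) and Rakhlin et al. (2012), and comparator-dependent offsets from Foster et al. (2015). Our minimax step follows Blackwell (1956). Weights that are inversely proportional to a matrix norm, analyzed through an elliptical potential, appear in linear bandits (He et al., 2022). The forward and reverse martingale conversion is due to Aden-Ali et al. (2023). We prove a uniform offset version of it, using symmetrization in the manner of Rakhlin et al. (2011). The main new idea is to run a separate discounted potential at every input, across stages.

## 2 MEANINGFUL MULTIPLICITY AND OFFSET MULTIACCURACY

Let $\mathcal D$ be a distribution on $\mathcal X\times[0,1]$, let $\mathcal H\subseteq[0,1]^{\mathcal X}$ be nonempty, and let $\mathcal G\subseteq\{0,1\}^{\mathcal X}$. Write $\mu_g=\mathbb E[g(x)]$. When $\mu_g>0$, write $\mathbb E_g$ for expectation given $g(x)=1$, and $L_g(f)=\mathbb E_g[(f(x)-y)^2]$.

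We assume that $\mathcal G$ contains the empty group. Adding it changes the size and the VC dimension of $\mathcal G$ by at most one. We assume that suprema are measurable, and we count real arithmetic and uniform random draws at unit cost. The letters $c,C$ denote positive absolute constants. All proofs appear in Appendices A to E.

**Definition 2.1** (Meaningful multiplicity; Anonymous, 2027). A model $h$ *witnesses $\varepsilon$-meaningful multiplicity* with respect to $f$ on $g$ if $L_g(h)\le L_g(f)-\varepsilon$.

For a prediction $p\in[0,1]$, put

$$
\Gamma_h(p)=(h(x)-p)(y-p)-\tfrac14(h(x)-p)^2,
$$

where the dependence on $(x,y)$ is suppressed.

**Definition 2.2** (Offset multiaccuracy). A predictor $f:\mathcal X\to[0,1]$ is *$\alpha$-offset multiaccurate* if $\mathbb E[g(x)\Gamma_h(f(x))]\le\alpha$ for all $g\in\mathcal G$ and $h\in\mathcal H$.

**Lemma 2.3.**

*(a) If $|\mathbb E[gh(y-f)]|\le\alpha$ and $|\mathbb E[gf(y-f)]|\le\beta$ for all $g,h$, then $f$ is $(\alpha+\beta)$-offset multiaccurate.*

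*(b) If $f$ is $\alpha$-offset multiaccurate, then for all $h$ and all $g$ with $\mu_g>0$,*
$$
L_g(f)+\tfrac12\mathbb E_g[(h-f)^2]\le L_g(h)+2\alpha/\mu_g .
$$

Together, the two parts recover Theorem 5.3 of Anonymous (2027). The hypothesis of (a) is statistically expensive. With one input and $h\equiv1$, it asks us to estimate the bias of a coin to within $\alpha$, which takes $\Omega(\alpha^{-2})$ samples. We will attain offset multiaccuracy directly, using the following oracle.

**Definition 2.4** (Pair oracle). Given points $x_i$, weights $\eta_i>0$, and real numbers $c_i,\tilde y_i$, the oracle returns a pair $(g,h)\in\mathcal G\times\mathcal H$ that maximizes
$$
\sum_i g(x_i)\big[c_i-\eta_i(h(x_i)-\tilde y_i)^2\big]
$$
to within additive error $1$. The answer is a function of the query and can be evaluated at the query points.

Rescaling a query reduces the additive error to any desired level. With $\eta_i=1$, $\tilde y_i=y_i$, and $c_i=(f(x_i)-y_i)^2$, the oracle searches for an empirical witness against $f$. For finite $\mathcal G$, a call reduces to $|\mathcal G|$ weighted least-squares fits over $\mathcal H$. For binary $\mathcal H$, a call is one weighted ERM call over the pair class of Okoroafor (2026a).

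To measure complexity, associate with each pair $a=(g,h)$ the feature vector
$$
\phi_a(x)=g(x)\,(h(x),1)^\top\in\mathbb R^2 .
$$

**Definition 2.5** (Offset complexity, after Liang et al., 2015). With independent uniform signs $\sigma_i$, let
$$
\mathfrak C_n=\sup_{\substack{x_1,\dots,x_n\in\mathcal X\\ b_i\in\mathbb R^2,\ \|b_i\|\le1}}\ \mathbb E\sup_a\sum_{i=1}^n\Big[\sigma_i\langle b_i,\phi_a(x_i)\rangle-\langle b_i,\phi_a(x_i)\rangle^2\Big].
$$

Points may repeat. Taking some $b_i=0$ shows that $\mathfrak C_n$ also bounds shorter sums.

**Lemma 2.6.** *Let $n\ge2$.*

*(a) For finite classes, $\mathfrak C_n\le\frac12\log(|\mathcal G||\mathcal H|)$.*

*(b) If $\mathcal G$ has VC dimension $d_{\mathcal G}$ and $\mathcal H$ has pseudo-dimension $d_{\mathcal H}$, then $\mathfrak C_n\le4+(d_{\mathcal G}+d_{\mathcal H})\log(n+1)$.*

*(c) Suppose $\mathcal G$ has VC dimension $d_{\mathcal G}$ and $0<\lambda<2$. Suppose that for every empirical $L_2$ metric and every $r\in(0,1]$, the class $\mathcal H$ has an $r$-cover of log-size at most $Ar^{-\lambda}$. Then $\mathfrak C_n=O_{A,\lambda}(d_{\mathcal G}\log n+n^{\lambda/(2+\lambda)})$.*

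## 3 COMBINING PREDICTIONS VIA REWEIGHTING

We first describe how the predictions at a single input are combined. Set
$$
W=\lceil\log_2n\rceil+2,\qquad J=3W,\qquad u_p=(1,-p)^\top .
$$
Then $\langle\phi_a(x),u_p\rangle=g(x)(h(x)-p)$.

A *state* is a triple $s=(x,B,\rho)$. Here $B$ is a symmetric $2\times2$ matrix with $0\prec B\preceq4I$, and $\rho\ge0$ is the weight that remains to be assigned. A prediction $p$ in state $s$ receives weight
$$
\omega(s,p)=\min\Big\{1,\ \rho,\ \frac{3}{\|B^{-1/2}u_p\|}\Big\}.
$$
An input $x$ starts in state $s_1=(x,I/n,W)$. After prediction $p_j$, with $\omega_j=\omega(s_j,p_j)$, its state is updated by
$$
B_{j+1}=\tfrac12B_j+\omega_ju_{p_j}u_{p_j}^\top,\qquad \rho_{j+1}=\rho_j-\omega_j. \tag{1}
$$

**Lemma 3.1** (Reweighting). *For every sequence $p_1,\dots,p_J\in[0,1]$, the update (1) produces valid states, and*
$$
\sum_{j=1}^J\omega_j=W,\qquad\quad \sum_{j=1}^JB_j\preceq\frac2nI+2\sum_{j=1}^J\omega_ju_{p_j}u_{p_j}^\top .
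$$

The second conclusion means that stage $j$ can afford an error proportional to $\phi_a^\top B_j\phi_a$. The quadratic terms in $\Gamma_h$ will pay for it. Crucially, $B_j$ is known before stage $j$ begins.

We therefore change coordinates, defining
$$
\psi_a(s)=\tfrac13B^{1/2}\phi_a(x),\qquad v(s,p,y)=(y-p)\cdot\tfrac13\,\omega(s,p)B^{-1/2}u_p .
$$
We have $\|\psi_a(s)\|\le1$, and each coordinate of $\psi_a(s)$ has the form $\langle b,\phi_a(x)\rangle$ with $\|b\|\le1$. The vector multiplying $y-p$ in $v$ has norm at most $1$. Moreover,
$$
9\langle\psi_a(s),v(s,p,y)\rangle=\omega(s,p)\,g(x)(h(x)-p)(y-p),\qquad 9\|\psi_a(s)\|^2=\phi_a(x)^\top B\phi_a(x). \tag{2}
$$

## 4 LEARNING ONE STAGE VIA RANDOM PLAYOUT

In this section labels are binary. A *labeled state* is a pair $z=(s,y)$, and $\psi_a(z)$ means $\psi_a(s)$. Fix an even $m\ge2$ with $2m\le n$, and put
$$
\kappa=\tfrac1{208},\qquad P=\{0,\tfrac1m,\dots,1\},\qquad R=\lceil2m^2\log(4m+4)\rceil .
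$$

### 4.1 Prediction When the States Are Known

Suppose that states $s_1,\dots,s_t$, with $t\le m$, are given in advance and that their labels arrive one at a time. Given the vectors $v_1,\dots,v_{i-1}$ from earlier rounds, define
$$
\Phi_i(v)=\mathbb E_\xi\sup_a\Big\{\sum_{k<i}\langle\psi_a(s_k),v_k\rangle+\langle\psi_a(s_i),v\rangle+2\sum_{k>i}\langle\psi_a(s_k),\xi_k\rangle-\kappa\sum_{k=1}^t\|\psi_a(s_k)\|^2\Big\}, \tag{3}
$$
where the $\xi_k$ are independent and uniform on $\{\pm1\}^2$. For fixed signs, state $k$ contributes $g(x_k)$ times a strictly concave quadratic in $h(x_k)$. One oracle call therefore approximates the supremum.

**Algorithm 1** (Playout). For $i=1,\dots,t$:

1. Draw $R$ independent copies of $(\xi_{i+1},\dots,\xi_t)$.
2. For each $p\in P$ and $y\in\{0,1\}$, compute the supremum in (3) at $v=v(s_i,p,y)$ to within $1/m$ on every copy. Let $\widehat\Phi_i(p,y)$ be the average.
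3. By linear programming, find a distribution $\pi_i$ on $P$ that minimizes $\max_y\mathbb E_{p\sim\pi_i}\widehat\Phi_i(p,y)$.
4. Predict $p_i\sim\pi_i$. Then read $y_i$ and set $v_i=v(s_i,p_i,y_i)$.

**Lemma 4.1.** *For every fixed sequence of $t\le m$ labeled states,*
$$
\mathbb E\sup_a\sum_{i=1}^t\Big[\langle\psi_a(s_i),v_i\rangle-\kappa\|\psi_a(s_i)\|^2\Big]\le K_0:=\frac{4\mathfrak C_n}{\kappa}+5 .
$$

### 4.2 Generalization

To predict at a new state, we insert it into the training sample.

**Algorithm 2** ($\mathrm{Stage}(z_1,\dots,z_m;s)$).

1. Draw $t$ uniformly from $\{m/2+1,\dots,m\}$.
2. Put $z_1,\dots,z_{t-1}$ and the unlabeled state $s$ in uniformly random order. Run Algorithm 1 until it predicts at $s$, and return that prediction.

**Theorem 4.2** (One stage). *Let $z_1,\dots,z_m$ be independent draws from any distribution $Q$ on labeled states. Define*
$$
\Delta=m\sup_a\mathbb E\Big[\langle\psi_a(s),v(s,p,y)\rangle-\tfrac18\|\psi_a(s)\|^2\ \Big|\ z_1,\dots,z_m\Big],
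$$
*where $(s,y)\sim Q$ is fresh and $p\sim\mathrm{Stage}(z_1,\dots,z_m;s)$. Then $\mathbb Ee^{c\Delta}\le e^{C(1+\mathfrak C_n)}$.*

## 5 RESOLVING MODEL MULTIPLICITY AT THE FAST RATE

We now train $J$ stages on separate blocks of data and combine them with the weights of Section 3.

**Algorithm 3** (ReweightedEnsemble). If $n<2J$, output $f\equiv1/2$. Otherwise set $m=2\lfloor n/(2J)\rfloor$ and proceed as follows.

1. Replace each label $y$ by an independent Bernoulli$(y)$ label. Form $J$ disjoint blocks of $m$ examples.
2. For $j=1,\dots,J$, pass each input in block $j$ through stages $1,\dots,j-1$, using fresh randomness for each input. Passing through stage $k$ means drawing $p_k\sim\mathrm{Stage}(S_k;s_k)$ and applying (1). Store the resulting $m$ labeled states as $S_j$.
3. For an input $x$ and a random seed $\zeta$, pass $x$ through all $J$ stages using $\zeta$, and let $F(x,\zeta)=\frac1W\sum_j\omega_jp_j$.
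4. Draw and store independent seeds $\zeta_1,\dots,\zeta_{n^2}$. Output $f(x)=n^{-2}\sum_kF(x,\zeta_k)$.

The algorithm does not need to know $\mathfrak C_n$, $\delta$, or the group masses.

**Theorem 5.1** (Main theorem). *Let $n\ge2$ and $\delta\in(0,1)$. Given $n$ independent examples from any $\mathcal D$, Algorithm 3 outputs a deterministic predictor $f:\mathcal X\to[0,1]$. With probability at least $1-\delta$, this predictor is $\alpha_n$-offset multiaccurate, where*
$$
\alpha_n=C\,\frac{(1+\mathfrak C_n)\log n+\log(1/\delta)}{n}.
$$
*On this event, for every $h\in\mathcal H$ and every $g\in\mathcal G$ with $\mu_g>0$,*
$$
L_g(f)+\tfrac12\mathbb E_g[(h-f)^2]\le L_g(h)+\frac{2\alpha_n}{\mu_g}.
$$
*Training, and each evaluation of $f$, use $\mathrm{poly}(n)$ operations and pair-oracle calls.*

**Corollary 5.2** (Sample complexity). *Let $d=1+\log(|\mathcal G||\mathcal H|)$ or $d=1+d_{\mathcal G}+d_{\mathcal H}$. With*
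$$
n=\widetilde O\Big(\frac{d+\log(1/\delta)}{\mu\varepsilon}\Big)
$$
*samples, the following hold with probability at least $1-\delta$ on all groups of mass at least $\mu$:*

- *No $h\in\mathcal H$ witnesses $\varepsilon$-meaningful multiplicity with respect to $f$.*
- *Every $h\in\mathcal H$ with $L_g(h)\le L_g(f)+\varepsilon$ satisfies $\mathbb E_g[(h-f)^2]\le4\varepsilon$.*

Thus a model that merely comes close to $f$ in error on a group must nearly agree with $f$ there. For the nonparametric classes of Lemma 2.6(c), the theorem bounds the excess error on group $g$ by $\widetilde O(n^{-2/(2+\lambda)}+d_{\mathcal G}/n)/\mu_g$.

**Corollary 5.3** (Classification). *Suppose that labels and models are binary, and let $d=1+d_{\mathcal G}+d_{\mathcal H}$. With probability at least $1-\delta$, the classifier $\hat c=\mathbb 1[f\ge1/2]$ satisfies, for every $g$ with $\mu_g>0$,*
$$
\mathbb P_g[\hat c(x)\ne y]\le4\inf_{h\in\mathcal H}\mathbb P_g[h(x)\ne y]+C\,\frac{d\log^2n+\log(1/\delta)}{n\mu_g}.
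$$

Under group realizability the infimum is zero. This gives an oracle-efficient fast rate with no restriction on how the groups overlap.

## 6 THE RATE IS NEARLY OPTIMAL

A standard hypercube argument shows that the rate cannot be substantially improved, even for a single group.

**Lemma 6.1.** *Let $\mu\in(0,1]$ and $0<r\le\min\{\frac12,\frac14\sqrt{k/(n\mu)}\}$. Suppose that $g$ contains $k$ points on which $\mathcal H$ realizes every vector in $\{\frac12\pm r\}^k$. If $\mu<1$, suppose also that $g$ omits some point. For every learner using $n$ examples, there is a distribution with $\mu_g=\mu$ under which, with probability at least $1/15$, some $h\in\mathcal H$ witnesses $(r^2/4)$-meaningful multiplicity on $g$.*

For $n\mu\ge k$, this gives a class of size $2^k$ and pseudo-dimension $k$ on which excess error $k/(64n\mu)$ is unavoidable. At constant confidence, Theorem 5.1 is therefore minimax optimal within a factor $O(\log n)$ for finite classes, and within $O(\log^2n)$ for classes of finite dimension. For groups of constant mass, the nonparametric exponent $2/(2+\lambda)$ is the single-group minimax exponent (Rakhlin et al., 2017).

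We do not know whether an oracle-based learner can avoid these logarithms, or whether it can reach this rate without oracle calls at prediction time.

## A DEFERRED PROOFS FROM SECTION 2

*Proof of Lemma 2.3.* For (a), we have $\mathbb E[g(h-f)(y-f)]\le\alpha+\beta$, and the remaining term of $\Gamma_h$ is nonpositive. For (b), expanding the squares gives
$$
2\Gamma_h(p)=(p-y)^2-(h(x)-y)^2+\tfrac12(h(x)-p)^2 .
$$
Set $p=f(x)$, multiply by $g(x)$, take expectations, and divide by $\mu_g$. $\square$

*Proof of Lemma 2.6.* Fix the $x_i$ and $b_i$, and let $w_a=(\langle b_i,\phi_a(x_i)\rangle)_{i\le n}$. For any $w\in\mathbb R^n$ and $\theta>0$, we have $\mathbb E\exp(2\theta\langle\sigma,w\rangle-2\theta^2\|w\|^2)\le1$. Hence every finite set $V$ satisfies
$$
\mathbb E\max_{w\in V}\big[\langle\sigma,w\rangle-\theta\|w\|^2\big]\le\frac{\log|V|}{2\theta}. \tag{4}
$$
This proves (a).

For (b), Sauer's lemma shows that $\mathcal G$ has at most $\Pi=(n+1)^{d_{\mathcal G}}$ patterns on the points. Round each $h(x_i)$ down to a multiple of $1/n$. The result is determined by $n^2$ threshold tests, so there are at most $(n^2+1)^{d_{\mathcal H}}$ rounded patterns. Rounding moves each coordinate of $w_a$ by at most $1/n$. The map $w\mapsto\sigma_i w-w^2$ is $4$-Lipschitz on $[-\sqrt2,\sqrt2]$, so the objective moves by at most $4$. Now apply (4).

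For (c), the set $\{w_a\}$ has an $r$-cover of log-size at most $\log\Pi+Ar^{-\lambda}$ in the norm $\|\cdot\|/\sqrt n$. Put $\gamma=n^{-1/(2+\lambda)}$, and let $w_a'$ be the point nearest to $w_a$ in a $\gamma$-cover. Then $\|w_a\|^2\ge\frac12\|w'_a\|^2-n\gamma^2$. By (4), the expected supremum is at most
$$
\log\Pi+A\gamma^{-\lambda}+n\gamma^2+\mathbb E\sup_a\langle\sigma,w_a-w_a'\rangle .
$$
The differences $w_a-w_a'$ have normalized norm at most $\gamma$, and their entropy at scale $r\le\gamma$ is at most $2(\log\Pi+Ar^{-\lambda})$. Dudley's entropy integral bounds the last term by
$$
C\sqrt n\int_0^\gamma\sqrt{\log\Pi+Ar^{-\lambda}}\,dr=O_{A,\lambda}(\log\Pi+n\gamma^2+\gamma^{-\lambda}).
$$
Finally, $n\gamma^2=\gamma^{-\lambda}=n^{\lambda/(2+\lambda)}$. $\square$

## B DEFERRED PROOFS FROM SECTION 3

*Proof of Lemma 3.1.* Since $\omega_j\le1$ and $\|u_{p_j}\|^2\le2$, the update preserves $0\prec B_j\preceq4I$. Since $\omega_j\le\rho_j$, it preserves $\rho_j\ge0$.

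Suppose that $\rho_{J+1}>0$. Then $\omega_j\ne\rho_j$ for every $j$. So in each stage, either $\omega_j=1$ or $\omega_j=3/\|B_j^{-1/2}u_{p_j}\|<1$. Let $k$ be the number of stages of the first kind. The total weight is less than $W$, so $k<W$.

The matrix determinant lemma gives
$$
\frac{\det B_{j+1}}{\det B_j}=\frac14\Big(1+2\omega_j\|B_j^{-1/2}u_{p_j}\|^2\Big).
$$
This ratio is always at least $1/4$. In a stage of the second kind it equals $\frac14(1+18/\omega_j)\ge4$. Therefore
$$
\det B_{J+1}\ge n^{-2}4^{J-2k}>n^{-2}4^W\ge16,
$$
which contradicts $B_{J+1}\preceq4I$. Thus $\rho_{J+1}=0$, and $\sum_j\omega_j=W$.

Summing the matrix update in (1) over $j\le J$ gives
$$
\tfrac12\sum_{j\le J}B_j=B_1-B_{J+1}+\sum_{j\le J}\omega_ju_{p_j}u_{p_j}^\top .
$$
Dropping $-B_{J+1}$ proves the last claim. $\square$

## C DEFERRED PROOFS FROM SECTION 4

### C.1 Random Playout

*Proof of Lemma 4.1.* We begin with a comparison. Let $\Psi:\mathbb R^2\to\mathbb R$ be convex, and let $U$ be a mean-zero random vector in $[-1,1]^2$. For $\xi$ uniform on $\{\pm1\}^2$,
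$$
\mathbb E\Psi(U)\le\tfrac12\mathbb E\Psi(2U_1,0)+\tfrac12\mathbb E\Psi(0,2U_2)\le\mathbb E\Psi(2\xi). \tag{5}
$$
For the second inequality, replacing a mean-zero variable in $[-1,1]$ by a uniform sign cannot decrease the expectation of a convex function. By Jensen's inequality, neither can adding an independent mean-zero term in the other coordinate.

The function $\Phi_i$ is convex and $1$-Lipschitz. Put $V_i=\Phi_i(v_i)$ and $V_0=\mathbb E_\xi\Phi_1(2\xi)$. By (3), $V_{i-1}=\mathbb E_\xi\Phi_i(2\xi)$ for every $i$.

Condition on the rounds before $i$. Given $q\in[0,1]$, choose $p\in P$ with $|p-q|\le1/m$. If $y\sim\mathrm{Bernoulli}(q)$, then $v(s_i,p,y)$ is within $1/m$ of a mean-zero vector of norm at most $1$. The minimax theorem and (5) therefore give
$$
\min_\pi\max_y\mathbb E_{p\sim\pi}\Phi_i(v(s_i,p,y))=\max_q\min_{p\in P}\mathbb E_{y\sim q}\Phi_i(v(s_i,p,y))\le V_{i-1}+\frac1m .
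$$

Next we account for estimation error. Let $\widetilde\Phi_i(0)$ be the average, over the $R$ copies, of the exact supremum at $v=0$. Define
$$
e_i=\max_{p,y}\Big|\widehat\Phi_i(p,y)-\widetilde\Phi_i(0)-\Phi_i(v(s_i,p,y))+\Phi_i(0)\Big| .
$$
On each copy, the suprema at $v(s_i,p,y)$ and at $0$ differ by at most $1$. Hoeffding's maximal inequality over the $2(m+1)$ entries, together with the oracle error, gives
$$
\mathbb Ee_i\le\sqrt{2\log(4m+4)/R}+1/m\le2/m .
$$

Adding a constant to all entries does not change the optimal strategy. Thus $\pi_i$ is within $2e_i$ of optimal for the exact game, and $\mathbb EV_i\le\mathbb EV_{i-1}+5/m$. Summing gives $\mathbb EV_t\le V_0+5$.

The variable $V_t$ is the supremum in the lemma. Since $2t\le n$, Definition 2.5 gives
$$
V_0=\frac4\kappa\,\mathbb E\sup_a\sum_{k\le t}\Big[\big\langle\tfrac\kappa2\psi_a(s_k),\xi_k\big\rangle-\big\|\tfrac\kappa2\psi_a(s_k)\big\|^2\Big]\le\frac{4\mathfrak C_n}\kappa . \qquad\square
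$$

### C.2 Uniform Deviation Bounds

Call a random variable $Z$ *controlled* if $\mathbb Ee^{cZ}\le e^{C(1+\mathfrak C_n)}$ for some absolute constants $c,C>0$. Multiplying by a positive absolute constant preserves this property. By Hölder's inequality, so does adding a bounded number of controlled variables, whether or not they are independent.

We use the following consequence of the convex distance inequality (Talagrand, 1995, Theorem 4.1.1). If $K\subseteq\mathbb R^T$ is convex and $\sigma$ is uniform on $\{\pm1\}^T$, then
$$
\mathbb P(\sigma\in K)\cdot\mathbb E\exp\big(\mathrm{dist}(\sigma,K)^2/16\big)\le1, \tag{6}
$$
where the distance is Euclidean.

**Lemma C.1.** *Let $T\le n$. For $t\le T$, let $w_{a,t}=\langle b_t,\phi_a(x_t)\rangle\in[-1,1]$, with fixed $x_t$ and $\|b_t\|\le1$. Let $\varphi$ be $1$-Lipschitz on $[-1,1]$ with $\varphi(0)=0$, and let $\theta\in(0,1]$. Then*
$$
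Y=\sup_a\sum_t\big[\sigma_t\varphi(w_{a,t})-2\theta w_{a,t}^2\big]\qquad\text{satisfies}\qquad\mathbb Ee^{\theta Y/4}\le2e^{\mathfrak C_n/2}.
$$

*Proof.* For $e\in\mathbb R^T$, let $Y_0(e)=\sup_a\sum_t[e_t\varphi(w_{a,t})-\theta w_{a,t}^2]$. This function is convex. It is nonnegative because of the empty group.

Removing $\varphi$ one coordinate at a time cannot decrease $\mathbb EY_0(\sigma)$. Indeed, if $M_a$ collects all terms other than $\sigma_t\varphi(w_{a,t})$, then
$$
\begin{aligned}
\mathbb E_{\sigma_t}\sup_a[M_a+\sigma_t\varphi(w_{a,t})]
&\le\tfrac12\sup_{a,a'}\big[M_a+M_{a'}+|w_{a,t}-w_{a',t}|\big]\\
&=\mathbb E_{\sigma_t}\sup_a[M_a+\sigma_tw_{a,t}].
\end{aligned}
$$
Applying Definition 2.5 with the vectors $\theta b_t$ now gives $\mathbb EY_0(\sigma)\le\mathfrak C_n/\theta$. By Markov's inequality, the convex set $K=\{e:Y_0(e)\le2\mathfrak C_n/\theta\}$ contains $\sigma$ with probability at least $1/2$.

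For every $e\in K$,
$$
\sum_t(\sigma_t-e_t)\varphi(w_{a,t})\le\theta\sum_tw_{a,t}^2+\frac{\|\sigma-e\|^2}{4\theta}.
$$
Hence $Y\le2\mathfrak C_n/\theta+\mathrm{dist}(\sigma,K)^2/(4\theta)$, and (6) finishes the proof. $\square$

Write $Qw$ for the expectation of a function $w$ under $Q$.

**Lemma C.2.** *Let $z_1,\dots,z_T$, with $T\le n$, be independent draws from a distribution $Q$ on any space whose elements each carry a state. For each $t$, let $\nu_t$ be a function from this space to $[-1,1]^2$ that is determined by $z_1,\dots,z_{t-1}$. The following variables are controlled:*
$$
\text{(i)}\quad\sup_a\Big\{\sum_t\|\psi_a(z_t)\|^2-3T\,Q\|\psi_a\|^2\Big\},
$$
$$
\text{(ii)}\quad\sup_a\Big\{\sum_t\big[\langle\psi_a(z_t),\nu_t(z_t)\rangle-Q\langle\psi_a,\nu_t\rangle\big]-\kappa T\,Q\|\psi_a\|^2\Big\}.
$$

*Proof.* Each supremum is at most the sum of its two coordinatewise versions. We may therefore replace $\psi_a$ by one coordinate $w_a(z)\in[-1,1]$ and take $\nu_t$ to be scalar.

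(i) Call the scalar supremum $Z$. Let $z_1',\dots,z_T'$ be an independent sample, and write $q_t=w_a(z_t)^2$ and $q_t'=w_a(z_t')^2$. Note that $q_t-3q_t'=2(q_t-q_t')-(q_t+q_t')$. Apply Jensen's inequality, swap each $z_t$ with $z_t'$ at random, and use Cauchy–Schwarz:
$$
\begin{aligned}
\mathbb Ee^{cZ}&\le\mathbb E\exp\Big(c\sup_a\sum_t\big[2\sigma_t(q_t-q'_t)-q_t-q_t'\big]\Big)\\
&\le\mathbb E\exp\Big(2c\sup_a\sum_t[2\sigma_tq_t-q_t]\Big).
\end{aligned}
$$
Given the sample, the last supremum is $4Y$ in Lemma C.1, with $\varphi(w)=w^2/2$ and $\theta=1/8$. So $Z$ is controlled.

(ii) Let $\Psi$ be a convex function of bounded vectors indexed by $a$. Fix a function $\nu$ with $|\nu|\le1$. Put $w(z)=(w_a(z))_a$ and $U=\nu(z)w(z)$ for $z\sim Q$, and let $U'$ be an independent copy of $U$. For an independent sign $\sigma$,
$$
\mathbb E\Psi(U-\mathbb EU)\le\mathbb E\Psi(U-U')\le\tfrac12\mathbb E\Psi(2U)+\tfrac12\mathbb E\Psi(-2U')\le\mathbb E\Psi(2\sigma w(z)). \tag{7}
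$$
The last step holds because, for fixed $z$, the map $r\mapsto\mathbb E_\sigma\Psi(2\sigma r\,w(z))$ is even and convex.

The exponential of $c$ times the supremum in (ii) is convex in each increment of the sum. Apply (7) to the increments in the order $t=T,T-1,\dots,1$. At step $t$, condition on $z_1,\dots,z_{t-1}$ and on the increments already replaced. The replacements may be taken independent of everything else, since their law does not depend on the past. The exponential moment is therefore at most that of
$$
\sup_a\Big\{2\sum_t\sigma_tw_a(z_t)-\kappa T\,Qw_a^2\Big\}\le2\sup_a\sum_t\Big[\sigma_tw_a(z_t)-\frac\kappa6w_a(z_t)^2\Big]+\frac\kappa3Z .
$$
The first term is controlled by Lemma C.1 with $\varphi(w)=w$ and $\theta=\kappa/12$. The second is controlled by (i). $\square$

### C.3 From Leave-One-Out to High Probability

*Proof of Theorem 4.2.* For a list $S$ of labeled states and a labeled state $z=(s,y)$, let $\bar v(S;z)=\mathbb E\,v(s,p,y)$. Here $p$ is the prediction at $s$ when Algorithm 1 runs on $S$ and $s$ in uniformly random order. This vector has norm at most $1$ and does not depend on the order of $S$.

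Run Algorithm 1 once on a random ordering of any $t\le m$ labeled states $z'_1,\dots,z'_t$. The prediction at $z'_i$ has exactly the law that defines $\bar v(z'_{-i};z'_i)$. So Lemma 4.1 gives, for every $a$,
$$
\sum_{i\le t}\langle\psi_a(z'_i),\bar v(z'_{-i};z'_i)\rangle\le\kappa\sum_{i\le t}\|\psi_a(z'_i)\|^2+K_0. \tag{8}
$$

Define
$$
X_a=\sum_{t=m/2+1}^m\langle\psi_a(z_t),\bar v(z_{<t};z_t)\rangle,\qquad
\overline X_a=\sum_{t=m/2+1}^mQ\langle\psi_a,\bar v(z_{<t};\cdot)\rangle .
$$
By the definition of Algorithm 2,
$$
\Delta=\sup_a\Big\{2\overline X_a-\frac m8Q\|\psi_a\|^2\Big\}.
$$

*Forward step.* Apply Lemma C.2(ii) with $T=m$, taking $\nu_t=-\bar v(z_{<t};\cdot)$ for $t>m/2$ and $\nu_t=0$ otherwise. This gives a controlled $Z_1$ such that, for all $a$,
$$
\overline X_a\le X_a+\kappa m\,Q\|\psi_a\|^2+Z_1. \tag{9}
$$

*Reverse step.* We generate the sample in a way that reveals it backwards. Draw $\tilde z_1,\dots,\tilde z_m$ independently from $Q$. Independently, draw $I_1,I_2,\dots$ uniformly from $[m]$ with replacement. Let $\tau(m),\tau(m-1),\dots,\tau(1)$ be the distinct indices in order of first appearance, and set $z_t=\tilde z_{\tau(t)}$. Then $z_1,\dots,z_m$ has the required law.

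Condition on $\tilde z_1,\dots,\tilde z_m$. Let $Q_m$ be uniform on $[m]$, where index $i$ carries the state of $\tilde z_i$. Put $A_k=[m]\setminus\{I_1,\dots,I_{k-1}\}$ and
$$
\nu_k(i)=\begin{cases}\bar v(\tilde z_{A_k\setminus\{i\}};\tilde z_i)&\text{if }i\in A_k\text{ and }|A_k|>m/2,\\0&\text{otherwise.}\end{cases}
$$
The function $\nu_k$ is determined by $I_1,\dots,I_{k-1}$. Applying (8) to the states indexed by $A_k$ gives, for every $k$ and $a$,
$$
Q_m\langle\psi_a,\nu_k\rangle\le\kappa\,Q_m\|\psi_a\|^2+K_0/m. \tag{10}
$$

If $I_k\in A_k$ and $|A_k|=t>m/2$, then $\langle\psi_a(\tilde z_{I_k}),\nu_k(I_k)\rangle$ is the term of $X_a$ with index $t$. Otherwise it is zero. Let $N$ be the number of distinct indices among $I_1,\dots,I_{2m}$, and put $Z_0=(m/2-N)_+$. The first $2m$ draws account for all but $Z_0$ terms of $X_a$, and each term is at most $1$. Thus
$$
X_a\le\sum_{k\le2m}\langle\psi_a(\tilde z_{I_k}),\nu_k(I_k)\rangle+Z_0 .
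$$

Until $m/2$ indices have appeared, each draw is new with probability at least $1/2$. Comparison with a $\mathrm{Binomial}(2m,1/2)$ variable and Hoeffding's inequality give, for $r\ge0$,
$$
\mathbb P(Z_0>r)\le e^{-(m/2+r)^2/m}\le e^{-2r}.
$$
So $Z_0$ is controlled.

Now apply Lemma C.2(ii) to $Q_m$ with $T=2m\le n$, and use (10). We obtain a variable $Z_2$ such that, for all $a$,
$$
X_a\le4\kappa m\,Q_m\|\psi_a\|^2+2K_0+Z_0+Z_2. \tag{11}
$$
The exponential moment bound on $Z_2$ holds for every value of $\tilde z_1,\dots,\tilde z_m$, so $Z_2$ is also controlled unconditionally.

*Conclusion.* By Lemma C.2(i), there is a controlled $Z_3$ with $mQ_m\|\psi_a\|^2\le3mQ\|\psi_a\|^2+Z_3$ for all $a$. Combining this with (9) and (11),
$$
2\overline X_a\le26\kappa m\,Q\|\psi_a\|^2+2(2K_0+Z_0+Z_1+Z_2+4\kappa Z_3).
$$
Since $26\kappa=1/8$ and $K_0=O(1+\mathfrak C_n)$, the variable $\Delta$ is controlled. $\square$

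## D DEFERRED PROOFS FROM SECTION 5

*Proof of Theorem 5.1.* If $n<2J$, then $n$ is bounded by an absolute constant, and the claim holds for large enough $C$. Otherwise $m\ge2$, $2m\le n$, and $Wm\ge n/6$. Since $\Gamma_h$ is affine in $y$, replacing the labels by Bernoulli labels does not affect offset multiaccuracy.

*Adding the stages.* Condition on $S_1,\dots,S_{j-1}$. Let $Q_j$ be the law of $(s_j,y)$ when a fresh example passes through the first $j-1$ stages. The elements of $S_j$ are independent draws from $Q_j$. Let $\Delta_j$ be the corresponding variable in Theorem 4.2. It is determined by $S_1,\dots,S_j$, and
$$
\mathbb E[e^{c\Delta_j}\mid S_1,\dots,S_{j-1}]\le e^{C(1+\mathfrak C_n)} .
$$
Iterating this bound and applying Markov's inequality shows that, with probability at least $1-\delta/2$,
$$
\sum_{j\le J}\Delta_j\le\frac{CJ(1+\mathfrak C_n)+\log(2/\delta)}c. \tag{12}
$$

Now fix $S_1,\dots,S_J$, and take expectations over a fresh example and a fresh seed. By (2), for every $a=(g,h)$,
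$$
\mathbb E\sum_j\omega_j\,g\,(h-p_j)(y-p_j)\le\frac18\mathbb E\sum_j\phi_a^\top B_j\phi_a+\frac9m\sum_j\Delta_j .
$$
Lemma 3.1 and $\|\phi_a\|^2\le2$ give the pointwise bound
$$
\sum_j\phi_a^\top B_j\phi_a\le\frac4n+2\sum_j\omega_j\,g\,(h-p_j)^2 .
$$
Together these imply
$$
\mathbb E\sum_j\omega_j\,g\,\Gamma_h(p_j)\le\frac1{2n}+\frac9m\sum_j\Delta_j .
$$

The function $\Gamma_h(p)$ is convex in $p$, since its leading coefficient is $3/4$. By Lemma 3.1, the weights $\omega_j/W$ sum to one for every input and every seed. In particular $F\in[0,1]$. Let $\overline F(x)=\mathbb E_\zeta F(x,\zeta)$. Jensen's inequality gives
$$
\sup_{g,h}\mathbb E\big[g\,\Gamma_h(\overline F(x))\big]\le\frac1{2n}+\frac{54}n\sum_j\Delta_j. \tag{13}
$$

*Fixing the seeds.* Consider $D=\mathbb E_x|f(x)-\overline F(x)|$ as a function of the $n^2$ stored seeds. Each $f(x)$ averages $n^2$ independent variables in $[0,1]$, so $\mathbb ED\le1/(2n)$. Changing one seed changes $D$ by at most $n^{-2}$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
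$$
D\le\frac{1+\log(2/\delta)}n .
$$
On $[0,1]$ we have $|\Gamma_h'(p)|=|(p-y)+\frac12(p-h(x))|\le3/2$. Replacing $\overline F$ by $f$ in (13) therefore costs at most $3D/2$, for all pairs at once.

Combining this with (12) and $J=O(\log n)$ shows that $f$ is $\alpha_n$-offset multiaccurate. Lemma 2.3(b) gives the bound on $L_g(f)$.

*Running time.* One call to Algorithm 2 makes at most $2m(m+1)R=O(m^4\log m)$ oracle calls, each on at most $m$ points. It also solves at most $m$ linear programs of size $O(m)$. The training states are stored, so a stage never reruns an earlier stage on them. One pass through all the stages thus takes $O(n^4)$ oracle calls. Training uses at most $n$ passes, and evaluating $f$ uses $n^2$ passes. $\square$

*Proof of Corollary 5.2.* By Lemma 2.6(a) or (b), the stated sample size ensures $2\alpha_n/\mu<\varepsilon$. Theorem 5.1 then gives $L_g(f)+\frac12\mathbb E_g[(h-f)^2]<L_g(h)+\varepsilon$ whenever $\mu_g\ge\mu$. Both claims follow. $\square$

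*Proof of Corollary 5.3.* For binary $y$ we have $\mathbb 1[\hat c(x)\ne y]\le4(f(x)-y)^2$. For binary $h$ we have $L_g(h)=\mathbb P_g[h(x)\ne y]$. Apply Theorem 5.1 and Lemma 2.6(b). $\square$

## E DEFERRED PROOFS FROM SECTION 6

*Proof of Lemma 6.1.* Draw $\sigma$ uniformly from $\{\pm1\}^k$. Give each of the $k$ points $x_i$ mass $\mu/k$ and a Bernoulli label with mean $\frac12+r\sigma_i$. Put any remaining mass on a point outside $g$, with label zero. Some $h_\sigma\in\mathcal H$ equals the regression function on the $k$ points.

Let $\tilde f$ be the learner's output $f$, clipped to $[\frac12-r,\frac12+r]$. Then
$$
L_g(f)-L_g(h_\sigma)\ge\mathcal E:=\frac1k\sum_i\big(\tilde f(x_i)-\tfrac12-r\sigma_i\big)^2,\qquad 0\le\mathcal E\le4r^2 .
$$
Let $S$ be the sample, and let $\hat\sigma_i=\mathbb E[\sigma_i\mid S]$. The posterior mean minimizes expected squared error, so
$$
\mathbb E\mathcal E\ge\frac{r^2}k\sum_i\big(1-\mathbb E\hat\sigma_i^2\big).
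$$

Pinsker's inequality gives $\mathbb E\hat\sigma_i^2\le2I(\sigma_i;S)$. Comparing with the distribution whose label at $x_i$ is a fair coin,
$$
I(\sigma_i;S)\le I(\sigma_i;S\mid\sigma_{-i})\le\frac{n\mu}k\,\mathrm{KL}\big(\tfrac12+r\,\big\|\,\tfrac12\big)\le\frac{4r^2n\mu}k\le\frac14 .
$$
Hence $\mathbb E\mathcal E\ge r^2/2$. Since $\mathcal E\le4r^2$, it follows that $\mathbb P(\mathcal E\ge r^2/4)\ge1/15$. The same bound must hold for at least one fixed value of $\sigma$. $\square$
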